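# Monotone Event-Triggered Source Seeking for Nonholonomic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks whether a unicycle with piecewise-constant inputs can reach the peak of a pose-dependent signal without the signal ever decreasing, and how many control updates this takes. The map is smooth with a single nondegenerate peak, and measurements are exact. Such a climb exists from every pose at which some motion has positive slope. Given the initial slopes and a bound on second derivatives, a randomized law that measures only the slope of the signal climbs to the source almost surely, with any prescribed inter-sampling time. Near the source, climbing is expensive. At a small distance $R$, with a lateral fraction $s$ bounded away from $\pm1$, the minimum number of updates is $(F(s)+o(1))/(\kappa R)^2$. Here $\kappa$ is an explicit constant of the map and $F$ is a universal function. The order $R^{-2}$ is the square of the classical parking count. For two-input vehicles with four or more states, such as the car, the number of updates exceeds every power of $1/R$ along almost every direction of approach, under a rank condition on the first bracket.

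## I. INTRODUCTION

Event-triggered (ET) control holds the input of a plant until a monitored condition calls for an update. In the standard design, that condition keeps a Lyapunov function decreasing between updates [3]. Source seeking control (SSC) steers a vehicle to the maximum of an unknown signal, usually by periodic probing [4], [5]. Recent designs remove the residual error [6] or alternate scans with moves [7].

Rodrigues, Oliveira and Krstić [1] combined the two for the unicycle; see also [2]. Their correction is held between events, while the dither varies continuously. A distinctive feature of [1] is that the signal depends on the heading as well as the position. The signal deficit is then a positive definite function of the whole pose, and hence a natural Lyapunov candidate. The analysis in [1] uses a quadratic function of this kind for an average system. We ask what happens for the vehicle itself: *can it reach the source with held inputs and a nondecreasing signal, and with how few updates?*

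If the signal depends only on position, turning is free and a measured gradient can be followed uphill [8]. If it depends on the pose, there are poses other than the source at which every motion has zero slope, a form of Brockett's obstruction [9]. Lie-bracket methods [10], [11] pass these poses by allowing the objective to deteriorate during a maneuver.

The closest earlier idea is due to Bloch, Drakunov and Kinyon [12]. They stabilize generalized nonholonomic integrators by state feedback that alternates norm-preserving and norm-decreasing flows. Admissible curves within a surface, such as a level set, are studied in [13]. Maneuver counts are known for obstacle avoidance: parking with clearance $R$ takes on the order of $R^{-2}$ maneuvers per unit of lateral displacement [14], hence $R^{-1}$ for a displacement $R$. Sharp asymptotics for related path approximation problems are surveyed in [15]. To our knowledge, the number of updates needed for monotonicity has not been studied.

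In this paper, we give a globally convergent monotone seeker and determine the asymptotically minimal number of updates near the source, including its constant. An ET law comes arbitrarily close to that constant. We also quantify the effect of tolerating small signal losses, and show that a fourth state rules out any polynomial count. Ending a move at a signal peak is a line search, as in hybrid source seeking [16]. Our other tools are classical: Chetaev functions [17], Hamilton–Jacobi verification and formal first integrals. We do not use averaging or the theorem of [1].

## II. PROBLEM FORMULATION

With pose $q=[x,y,\theta]^\top\in\mathbb R^3$ and input $u=[v,\omega]^\top$, the unicycle is

$$\dot q=vX_1(q)+\omega X_2(q),\qquad X_1=[\cos\theta,\sin\theta,0]^\top,\quad X_2=[0,0,1]^\top. \tag{1}$$

The lateral direction is $X_3=[X_1,X_2]=[\sin\theta,-\cos\theta,0]^\top$. The vehicle measures $Q(q(t))$ and its one-sided time derivatives exactly.

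**Assumption 1.** The map $Q$ is $C^\infty$ and has compact superlevel sets. Its only critical point is the source $q^*$, and $H=-\nabla^2Q(q^*)>0$.

We write $Q^*=Q(q^*)$ and $\tilde q=q-q^*$. The map of [1] is $Q=Q^*-\frac12\|\tilde q\|^2$. The horizontal gradient $G=[X_1Q,X_2Q]^\top$ satisfies

$$\dot Q=G^\top u,\qquad \dot G=A(q)u,\qquad A_{ij}=X_jX_iQ,\qquad A_{21}-A_{12}=X_3Q. \tag{2}$$

Throughout, $J$ is the planar rotation by $\pi/2$, and $a\wedge b=a_1b_2-a_2b_1$.

### A. Climbs and Their Number of Updates

**Definition 1 (Climb).** A *hold* is a time interval on which $u$ is constant. A *climb* is a succession of holds along which $Q$ is nondecreasing. We denote by $N(q_0)$ the least number of holds in a climb from $q_0$ to $q^*$, with $N(q_0)=\infty$ if no finite climb exists. The number $N_\eta(q_0)$ is defined in the same way, requiring only $Q(q(t'))\ge Q(q(t))-\eta$ for all $t\le t'$.

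A lower bound on $N$ applies to every triggering rule, even one that knows the map and the pose. Since (1) is driftless, slowing a hold does not change its path. Thus $N$ is unaffected by speed limits or a prescribed dwell time.

### B. Global Control Design

Suppose that $G(q_0)\ne0$ is given, together with a bound $L\ge\|A\|$ on $\{Q\ge Q(q_0)-1\}$. Choose any $\tau>0$. Set $t_k=k\tau$, $G_k=G(q(t_k))$ and $\sigma_k=1/(k+8)$. On $[t_k,t_{k+1})$, apply

$$u_k=\frac{\sigma_{k+1}}{L\tau}K\hat G_k. \tag{3}$$

Here $\hat G_0=G_0$. For $k\ge1$, $\hat G_k$ is $G_{k-1}$, rotated by the angle $\sigma_k$ if $u_k$ would otherwise be parallel to $u_{k-1}$. The slopes $\dot Q(t_k^-)=G_k^\top u_{k-1}$ and $\dot Q(t_k^+)=G_k^\top u_k$ then determine $G_k$ in time for the next update, so no dither is needed.

The gain $K$ is constant on epochs $j=1,2,\dots$. Call a matrix *admissible* if $\|K\|<\frac12$ and $K+K^\top>0$. Fix a probability distribution on the rational admissible matrices that gives each of them positive mass. An epoch $j$ starting at $t_k$ proceeds as follows.

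1. Draw $K$ independently from this distribution. If $K+K^\top\ge8\sigma_kI$ fails, use $K=I/2$ instead.
2. Keep $K$ until the sum of $\sigma_{i+1}/L$ over the holds $i$ of the epoch reaches $j(1+|\ln\|G_k\||)$.

### C. Local Parameters

Let $B=[X_1(q^*)\ \ X_2(q^*)]$, and define

$$S=B^\top HB,\qquad \kappa=\frac{\sqrt{\det H}}{\det S},\qquad l(q)=\sqrt{\frac{\det H}{\det S}}\;X_3(q^*)^\top\tilde q. \tag{4}$$

The initial *distance* and *lateral fraction* are

$$R=\sqrt{2(Q^*-Q(q_0))},\qquad s=l(q_0)/R.$$

Near the source, $R$ is comparable to $\|\tilde q_0\|$, and $|s|\le1+\mathcal O(R)$.

Let $F$ be the even function on $(-1,1)$ given by

$$(1-s^2)F'=4s+4\sqrt{s^2+(1-s^2)F}\quad(s\ge0),\qquad F(0)=0. \tag{5}$$

An increasing solution exists on $[0,1)$ by Peano's theorem and sublinear growth in $F$. Our proofs apply to any solution, so (9) below also shows that it is unique.

### D. Event-Triggered Control Design

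Choose a margin $\delta\in(0,1-|s|)$, and let the reference $\psi$ solve

$$\psi'(\nu)=\frac{\nu-\psi^2}{8\nu^{3/2}}F'\!\left(\frac{\psi}{\sqrt\nu}\right),\qquad 0<\nu\le1,\qquad\psi(1)=|s|+\delta. \tag{6}$$

**Definition 2 (Peak Triggering Condition).** Let $s\ge0$. Set $t_0=0$, and let $\bar u_{-1}$ be the unit vector along $JS^{-1/2}G(q_0)$. The controller has two components.

1. At $t_k$, compute $\nu_k=1-2(Q(q(t_k))-Q(q_0))/R^2$. If $\psi(\nu_k)>\delta$, obtain $\bar u_k$ by rotating $\bar u_{k-1}$ clockwise through
$$\varphi_k=\frac{\kappa R}{2\psi'(\nu_k)}. \tag{7}$$
Otherwise, rotate it clockwise through $\pi/2$, and stop after this hold.
2. Hold a positive multiple of $S^{-1/2}\bar u_k$ until $t_{k+1}=\inf\{t>t_k:\dot Q(t)\le0\}$.

For $s<0$, reverse both $\bar u_{-1}$ and the sense of rotation.

The initial data for both laws can be measured by a bounded number of arbitrarily short test moves that return to $q_0$. Two slopes give $G(q_0)$, and finite differences give the second-order Taylor polynomial of $Q$ at $q_0$ to any accuracy. These moves may lose an arbitrarily small amount of signal. The theorems concern the motion after this initialization.

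## III. CONVERGENCE AND UPDATE ANALYSIS

Theorem 1 establishes global monotone convergence of the full pose.

**Theorem 1.** *Under Assumption 1, let $G(q_0)\ne0$ and apply the law of Section II-B with any $\tau>0$. Then $Q(q(t))$ is strictly increasing for every realization of the gains, and $q(t)\to q^*$ almost surely.*

*Proof:* See Appendix A. □

Theorem 2 is the main result.

**Theorem 2.** *Under Assumption 1, fix $\bar s\in(0,1)$. The following hold as $R\to0$, uniformly over initial poses with $|s|\le\bar s$.*

*(i) For $\rho\in[0,1]$, every climb that reduces $Q^*-Q$ to at most $\rho^2$ times its initial value has at least*

$$\frac{F(\max\{|s|-\rho,0\})-o(1)}{\kappa^2R^2} \tag{8}$$

*holds.*

*(ii) For fixed $\delta\in(0,1-\bar s)$, Definition 2 generates a climb that ends within $\mathcal O(R^2)$ of $q^*$ and has at most $(F(|s|+\delta)+\mathcal O(R))/(\kappa R)^2$ holds. This remains true if the controller's values of $S,\kappa,s$ have errors $\mathcal O(R)$ and its value of $R$ has error $\mathcal O(R^2)$. In particular, they may be computed from the second-order Taylor polynomial of $Q$ at $q_0$.*

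*(iii) The minimum number of holds satisfies*

$$N(q_0)=\frac{F(s)+o(1)}{\kappa^2R^2}. \tag{9}$$

*In addition, $N(q_0)<\infty$ for every $q_0\in\mathbb R^3$ with $G(q_0)\ne0$.*

*Proof:* See Appendices B–F. □

Taking $Q=-\frac12\tilde q^\top P\tilde q$ with $P>0$, we see that (8) limits every held-input controller for (1) that keeps a quadratic Lyapunov function of the pose nonincreasing.

The exponent has a simple explanation. A lateral displacement of order $R$ requires the command direction to turn through a total angle of order $1/R$. A monotone hold that follows a turn by $\varphi$ uses up a fraction of order $\varphi^2$ of the deficit. Hence $N\varphi\gtrsim1/R$ and $N\varphi^2\lesssim1$.

The next result connects (9) with the parking count.

**Theorem 3.** *Under Assumption 1, fix $0<s_0\le\bar s<1$. There are $c,C>0$ such that, for all small $R$, $s_0\le|s|\le\bar s$ and $0\le\eta\le R^2$,*

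$$\frac{c}{R^2+\sqrt\eta}\le N_\eta(q_0)\le\frac{C}{R^2+\sqrt\eta}.$$

*Proof:* See Appendix G. □

Finally, a polynomial count depends on the vehicle having only three states.

**Theorem 4.** *Consider a smooth system $\dot q=u_1X_1+u_2X_2$ on $\mathbb R^n$, $n\ge4$, with $Q$ satisfying Assumption 1. Suppose that $X_1$, $X_2$ and $[X_1,X_2]$ span a three-dimensional space $E$ at $q^*$. Fix $\alpha>0$ and $p\in\mathbb N$. For all small $R>0$, if $\operatorname{dist}(\tilde q_0,E)\ge\alpha R$, then $N(q_0)\ge R^{-p}$. Moreover, every integrable input that steers such a $q_0$ to $q^*$ with $Q$ nondecreasing has $\int\|u\|\,dt\ge R^{-p}$.*

*Proof:* See Appendix H. □

Theorem 4 covers the kinematic car, whose fourth state is the path curvature. In that case, $\operatorname{dist}(\tilde q_0,E)$ is the lateral position error.

## IV. EXAMPLE

Consider the map of [1], with coordinates chosen so that $q^*=0$. Then $S=I$, $\kappa=1$, $R=\|q_0\|$ and $|s|=|y_0|/R$. Appendix C shows that

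$$8s^2\le F(s)\le16\sum_{j\ge0}\frac{s^{2j+2}}{3j+2}. \tag{10}$$

In particular, $2\le F(\frac12)\le2.24$. For $|s|=\frac12$, the leading term of (9) lies between 200 and 224 at $R=0.1$, and between 20,000 and 22,400 at $R=0.01$. Without monotonicity, three holds suffice: turn, drive and turn.

The poses from which no climb reaches the source can be found exactly. The vector $G$ vanishes only on the $y$-axis. For a hold starting there, $V=\|q\|^2$ has $\dot V(0)=0$ and

$$\ddot V(0)=2(v^2+\omega^2+y_0v\omega).$$

If $|y_0|<2$, every motion loses signal at once. The same is true if $|y_0|=2$, because the null direction with $|v|=|\omega|=1$ gives $V=2+2\cos t+t^2>4$ for $t>0$. If $|y_0|>2$, some short hold gains signal and ends at a pose with $G\ne0$. By Theorem 2, $N(q_0)=\infty$ precisely when $x_0=\theta_0=0$ and $0<|y_0|\le2$.

## V. CONCLUSIONS

On a smooth map with a single nondegenerate peak, a unicycle can reach the source without losing signal from every pose with nonzero horizontal gradient. Near the source, and for $|s|$ bounded away from $0$ and $1$, monotonicity raises the number of updates from order $R^{-1}$ to order $R^{-2}$. Peak triggering approaches the optimal constant.

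Several questions remain. We have not treated measurement noise, obtained a rate for the global law, or determined the count when $|s|\to1$ as $R\to0$. For the car, Theorem 4 is only a lower bound, and it leaves open when $N$ is finite.

## APPENDIX: PROOFS OF THEOREMS 1–4

The letters $c,C$ denote positive constants that may change from line to line.

### A. Global Convergence

Set $G_{-1}=G_0$, and suppose that $\|G_k-G_{k-1}\|\le\sigma_k\|G_{k-1}\|$. On hold $k$, as long as $Q\ge Q(q_0)-1$, (2) and (3) give

$$\|G(t)-G_k\|\le\tfrac12\sigma_{k+1}\|G_{k-1}\|\le\sigma_{k+1}\|G_k\|.$$

It follows that $\|G(t)\|\ge\frac{13}{16}\|G_{k-1}\|>0$. The error $e=\hat G_k-G(t)$ satisfies

$$\|e\|\le\tfrac52\sigma_k\|G_{k-1}\|\le4\sigma_k\|G(t)\|.$$

Introduce a time $\bar t$ in which hold $k$ lasts $\sigma_{k+1}/L$. Let $\lambda_K\ge4\sigma_k$ be the least eigenvalue of $(K+K^\top)/2$. Then

$$\frac{dG}{d\bar t}=AK(G+e),\qquad\left\|\frac{dq}{d\bar t}\right\|\le\|G\|,\qquad\frac{dQ}{d\bar t}\ge\frac{\lambda_K}2\|G\|^2. \tag{11}$$

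Thus $Q$ increases strictly, the estimates are valid on the entire hold, and the induction continues. Every epoch is finite, because $\sum\sigma_k=\infty$.

**Lemma 1.** *Let $\bar q\ne q^*$ with $Q(\bar q)\ge Q(q_0)$, and let $g_0\in\mathbb R^2$ be a unit vector. There are a rational admissible $K$, numbers $\gamma>0$ and $j_0$, and a neighborhood of $(\bar q,g_0)$ with the following property. Every epoch $j\ge j_0$ that draws $K$, and starts with $(q,G/\|G\|)$ in that neighborhood, raises $Q$ by at least $\gamma$.*

*Proof.* For large $j$, a fixed admissible gain is not replaced by $I/2$. If $G(\bar q)\ne0$, any such gain works by (11), since the epoch lasts at least one unit of $\bar t$ and $\|dG/d\bar t\|\le L\|G\|$.

Let $G(\bar q)=0$. Then $X_3Q(\bar q)\ne0$, so $\bar A=A(\bar q)$ is not symmetric. The admissible gains with $\operatorname{tr}(\bar AK)>0$ form an open set. It is nonempty, since it contains $\pm J/4+\beta I$ for one sign and small $\beta>0$.

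This set contains a rational $K$ such that $g_0$ is not an eigenvector of $M=\bar AK$ with nonpositive eigenvalue. Indeed, suppose that $Mg_0$ is a multiple of $g_0$ for every rational $K$ in the set. By density and openness, the range of $\bar A$ lies in $\mathbb Rg_0$. Then $Mg_0=(\operatorname{tr}M)g_0$, and this eigenvalue is positive.

For such a gain, there are a quadratic form $W$ and $\mu>0$ with

$$W(g_0)>0,\qquad\nabla W(g)^\top Mg>\mu W(g)\quad(g\ne0).$$

If both eigenvalues of $M$ have positive real part, take a quadratic Lyapunov function for $-M$. Otherwise, the eigenvalues are real, with $\lambda_1>0\ge\lambda_2$. In that case, take $\mu=\lambda_1$ and $W=g_1^2-\beta g_2^2$ in eigenvector coordinates, with $\beta>0$ small.

By (11), in a small ball of radius $2b$ about $\bar q$ and for large $j$, the function $W=W(G)$ satisfies

$$\mu W+c\|G\|^2\le\frac{dW}{d\bar t}\le C\|G\|^2. \tag{12}$$

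Choose the neighborhood so that the epoch starts within $b$ of $\bar q$, with $W\ge c\|G_k\|^2$. If it stayed in the ball, its prescribed duration would give $W\ge ce^{\mu j}$ at its end, provided $\mu j\ge2$. This is impossible for large $j$, so the vehicle leaves the ball.

Until it leaves, (11) and (12) give $d\sqrt W/d\bar t\ge c\|dq/d\bar t\|$. Hence $W\ge c^2b^2$ at the exit. Since $G(\bar q)=0$, we may shrink the neighborhood so that the initial value of $W$ is at most half of this. The upper bound in (12) then bounds $\int\|G\|^2d\bar t$ from below, and (11) gives $\gamma$. □

Fix $\varepsilon>0$. Cover the compact set $\{Q(q_0)\le Q\le Q^*-\varepsilon\}\times\mathbb S^1$ by finitely many neighborhoods from Lemma 1. Every sufficiently late epoch starting in this set gains a fixed amount, with conditional probability bounded away from zero. Since $Q\le Q^*$, the conditional Borel–Cantelli lemma shows that almost surely only finitely many epochs start there. Therefore $Q\to Q^*$ almost surely, and $q\to q^*$ by Assumption 1. □

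### B. Local Coordinates

This construction also applies to the systems of Theorem 4, with $S=B^\top HB$ as before. Set

$$V=2(Q^*-Q),\qquad\bar u=S^{1/2}u,\qquad z=-S^{-1/2}G.$$

Write the dynamics as $\dot q=\bar u_1Y_1+\bar u_2Y_2$, and let $Yf=[Y_1f,Y_2f]^\top$. Then

$$YV=2z,\qquad Y_iz_j=\delta_{ij}+\mathcal O(\|\tilde q\|). \tag{13}$$

Let $l_1,\dots,l_{n-2}$ be a basis of the linear forms in $\tilde q$ that annihilate $Y_1(q^*)$ and $Y_2(q^*)$. Together with $z$, they are local coordinates. Since $Yl_i$ vanishes at $q^*$,

$$Yl_i=\left(D_i+\tfrac{\beta_i}2J\right)z+\sum_jl_jd_{ij}+\mathcal O(\|\tilde q\|^2),$$

where $D_i$ is symmetric, $d_{ij}\in\mathbb R^2$ and $\beta_i=([Y_1,Y_2]l_i)(q^*)$. The corrected coordinates

$$w_i=l_i-\tfrac12z^\top D_iz-\sum_jl_jd_{ij}^\top z$$

therefore satisfy

$$Yw_i=\tfrac{\beta_i}2Jz+\mathcal O(\|\tilde q\|^2). \tag{14}$$

For the unicycle, take $l_1=l$ from (4) and write $w=w_1$. Since $[Y_1,Y_2]=X_3/\sqrt{\det S}$, we have $\beta_1=\kappa$. In the orthonormal basis $X_1,X_2,X_3$ at $q^*$, the Schur complement of $S$ in $H$ is $\det H/\det S$. Completing the square gives

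$$V=\|z\|^2+w^2+\mathcal O(\|\tilde q\|^3). \tag{15}$$

A unit-time hold from $q^*$ with small input $\bar u=a$ ends at $z=a+\mathcal O(\|a\|^2)$ and $w=\mathcal O(\|a\|^3)$. These endpoints form a smooth graph $w=\chi(z)=\mathcal O(\|z\|^3)$. We replace $w$ by $w-\chi(z)$, which preserves (14) and (15).

Discard holds with zero input, and rescale time so that $\|\bar u\|=1$. On every hold within $\{V\le3R^2\}$,

$$\begin{gathered}\dot V=2z^\top\bar u,\qquad\ddot V=2+\mathcal O(R),\\ \frac d{dt}(z\wedge\bar u)=\mathcal O(R),\qquad\dot w=\frac\kappa2z\wedge\bar u+\mathcal O(R^2).\end{gathered} \tag{16}$$

By construction, a nearby pose with $w=0$ is joined to $q^*$ by one short hold. This hold is a climb, because $V$ is convex along it and minimal at its end.

### C. The Variational Problem

Equation (5) implies $(1-s^2)F'^2=16F+8sF'$ on $(-1,1)$. Hence the $C^1$ function

$$U(\nu,\xi)=\nu^{-1}F(\xi/\sqrt\nu),\qquad \xi^2<\nu,$$

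solves $U_\nu+(\nu-\xi^2)U_\xi^2/16=0$. Along any Lipschitz path $\xi(\nu)$ in this domain, almost everywhere,

$$\frac{4\xi'^2}{\nu-\xi^2}-\frac{dU}{d\nu}=\frac4{\nu-\xi^2}\left(\xi'-\frac{\nu-\xi^2}8U_\xi\right)^2\ge0. \tag{17}$$

Equality holds along solutions of the differential equation (6).

Fix $s_1<1$. On $[0,s_1]$, monotonicity and (5) give $F(s)\le Cs\sqrt{s^2+F(s)}$, so $F(s)\le Cs^2$. If $0<\psi(1)\le s_1$, the ratio $h=\psi/\sqrt\nu$ satisfies

$$2\nu h'=\sqrt{h^2+(1-h^2)F(h)}\in[h,Ch].$$

Thus $\psi$ exists on $(0,1]$, and

$$\psi(1)\nu^{C}\le\psi(\nu)\le\psi(1)\nu. \tag{18}$$

Since $F$ is smooth on $(0,1)$, the derivative $\psi'$ is Lipschitz and bounded between positive constants on compact subintervals of $(0,1]$. These bounds are uniform for $\psi(1)\in[\delta,s_1]$.

To prove (10), let $\psi(1)=s>0$. By (17), (18) and the Cauchy–Schwarz inequality,

$$F(s)\ge4\int_0^1\frac{\psi'^2}{\nu}\,d\nu\ge8s^2.$$

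For the upper bound, integrate (17) along $\xi=s\nu^2$, on which $U\to0$ as $\nu\to0$. This gives $F(s)\le16s^2\int_0^1\nu(1-s^2\nu^3)^{-1}d\nu$, which is the series in (10).

### D. Lower Bound on the Number of Updates

Consider a climb with $m$ holds as in Theorem 2(i). At the end of a hold of length $\ell$, we have $\dot V\le0$. By (16),

$$|\Delta V|\ge(1-CR)\ell^2. \tag{19}$$

In particular, $\ell=\mathcal O(R)$, so $z\wedge\bar u$ varies by $\mathcal O(R^2)$ during the hold. Consequently,

$$|\Delta w|\le\tfrac\kappa2(\|z\|+CR^2)\ell, \tag{20}$$

where $z$ may be evaluated at either endpoint.

Set $\xi=w/R$ and $\nu=V/R^2+C_0R$, with $C_0$ a large constant. By (15), (19) and (20), at both endpoints we have $\nu-\xi^2>0$ and

$$4(\Delta\xi)^2\le\kappa^2R^2(\nu-\xi^2)|\Delta\nu|.$$

The values of $\nu$ at successive events decrease strictly. Interpolate $\xi$ linearly in $\nu$ between them. On each piece, $\nu-\xi^2$ is concave, so it is at least the smaller of its endpoint values. Summing over the holds gives

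$$\int\frac{4\xi'^2}{\nu-\xi^2}\,d\nu\le\kappa^2R^2m.$$

The initial value is $\xi_0=s+\mathcal O(R)$, and the terminal value satisfies $|\xi_m|\le\sqrt{\rho^2+C_0R}$. Replace $\xi$ by $\max\{|\xi|-|\xi_m|,0\}$. This does not increase the integral, and the new path has terminal value zero, where $U=0$. By (17),

$$\kappa^2R^2m\ge U\big(1+C_0R,\ \max\{|\xi_0|-|\xi_m|,0\}\big).$$

Since $F$ is increasing and uniformly continuous on compact subsets of $[0,1)$, (8) follows. □

### E. Upper Bound on the Number of Updates

We treat the clockwise case; the other follows by reversing the signs of $w$ and $z_2$. Constants may depend on $\delta$.

We allow the parameter errors of Theorem 2(ii) from the start, and let $\bar u_k$ denote the unit vector along $S^{1/2}u_k$ for the true $S$. A linear map $I+\mathcal O(R)$ changes angles by a factor $1+\mathcal O(R)$. The true rotation angles are therefore $\varphi_k(1+\mathcal O(R))$. The initial input direction is along $JG(q_0)$ for any estimate of $S$, because $S^{-1/2}JS^{-1/2}=J/\sqrt{\det S}$. Also, $\nu_k=V(q(t_k))/R^2+\mathcal O(R)$.

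We analyze the rotations (7) continued for as long as $\psi(\nu_k)>\delta/2$. Before its last hold, Definition 2 follows an initial part of this motion. Fix $s_1\in(\bar s+\delta,1)$. By (18), there is $c_1>0$ with $\nu-\psi^2\ge2c_1^2$ on $[\delta/4,1]$.

Suppose that at $t_k$,

$$z^\top\bar u_{k-1}=0,\qquad z\wedge\bar u_{k-1}=-r_k,\qquad r_k\ge c_1R. \tag{21}$$

This is true for $k=0$. If $\psi(\nu_k)>\delta/2$, then $\nu_k>\delta/2$, and $\varphi_k$ is of exact order $R$. After the rotation,

$$z^\top\bar u_k=-r_k\varphi_k(1+\mathcal O(R)).$$

By (16), $V$ decreases until the next event, which occurs after a length $r_k\varphi_k(1+\mathcal O(R))$. During this hold, $z\wedge\bar u_k=-r_k(1+\mathcal O(R))$. With $\xi_k=w(q(t_k))/R$, we obtain

$$\begin{aligned}\nu_k-\nu_{k+1}&=(r_k/R)^2\varphi_k^2\,(1+\mathcal O(R)),\\ \xi_k-\xi_{k+1}&=\tfrac12\kappa R(r_k/R)^2\varphi_k\,(1+\mathcal O(R)).\end{aligned} \tag{22}$$

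The steps in $\nu$ are of exact order $R^2$. By (7), the second increment divided by the first is $\psi'(\nu_k)(1+\mathcal O(R))$. Summing from the initial event gives

$$\xi_{k+1}=\psi(\nu_{k+1})-\delta+\mathcal O(R), \tag{23}$$

with a constant independent of $k$. At these events, $|\psi-\delta|\le\psi+\mathcal O(R^2)$. Hence (15) yields

$$(r_{k+1}/R)^2\ge\nu_{k+1}-\psi(\nu_{k+1})^2-CR\ge c_1^2. \tag{24}$$

This proves (21) at the next event. The bound (24) also holds at the initial event.

Equations (7), (22) and (24) show that each hold satisfies

$$\kappa^2R^2\le(1+CR)\frac{4\psi'(\nu_k)^2}{\nu_k-\psi(\nu_k)^2}(\nu_k-\nu_{k+1}).$$

Sum over the $m$ holds and use equality in (17):

$$\kappa^2R^2m\le\int_{\delta/4}^1\frac{4\psi'^2}{\nu-\psi^2}\,d\nu+CR\le F(|s|+\delta)+CR. \tag{25}$$

At the first event with $\psi(\nu_k)\le\delta$, (23) gives $w=\mathcal O(R^2)$. After the quarter turn, $z^\top\bar u<0$, and $z\wedge\bar u=\mathcal O(R^2)$ throughout the last hold. That hold ends with $z^\top\bar u=0$, so both $z$ and $w$ are then $\mathcal O(R^2)$.

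The second-order Taylor polynomial at $q_0$ has Hessian $-H+\mathcal O(R)$, maximizer $q^*+\mathcal O(R^2)$ and maximum $Q^*+\mathcal O(R^3)$. Its parameters therefore have the allowed errors. This proves (ii).

For (iii), use $w(q_0)/R=s+\mathcal O(R)$ as the controller's lateral fraction. By (23), $w$ is negative when $\psi(\nu_k)$ first falls to $\delta/2$ or below. Interrupt the motion when $w=0$, and reach $q^*$ in one more hold, as in Appendix B. Thus (25) also bounds $\kappa^2R^2N(q_0)$. Let $R\to0$ and then $\delta\to0$. Together with (8) for $\rho=0$, this gives (9). □

### F. Finite Climbs from Every Pose with $G\ne0$

By Appendix A, a finite climb reaches a pose with $z\ne0$ and $V=R^2$, where $R$ is as small as desired. It remains to make $\|z\|/R$ exceed a fixed positive constant. Then (15) bounds $|s|$ away from $1$, and (9) applies.

The feedback $\bar u=\pm Jz$ preserves $V$. By (13), it gives $\dot z=M(q)z$ with $M=\pm J+\mathcal O(R)$ and $\dot M=\mathcal O(\|z\|)$. Moreover,

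$$\operatorname{tr}M=\mp\tfrac12[Y_1,Y_2]V=\mp\kappa w+\mathcal O(\|z\|+R^2).$$

Let $W=|z\wedge Mz|=\|z\|^2(1+\mathcal O(R))$. The Cayley–Hamilton identity gives

$$\dot W=(\operatorname{tr}M+\mathcal O(\|z\|))W.$$

Fix a small $c_0>0$. While $\|z\|\le c_0R$, (15) gives $|w|\ge3R/4$, so one choice of sign yields $\dot W\ge\kappa RW/2$. Hence $\|z\|$ reaches $c_0R$ in finite time.

On this compact arc, $z\ne0$. Replace the feedback by $\pm Jz-\beta z$ with small $\beta>0$, and sample it sufficiently fast. By continuous dependence, the result is a finite climb ending with $\|z\|\ge c_0R/2$. □

### G. Tolerated Signal Losses

Every trajectory allowed in Theorem 3 stays in $\{V\le3R^2\}$. Suppose that the running minimum of $V$ falls by $d_k$ on hold $k$, so that $\sum d_k\le R^2$. The oscillation of $V$ on this hold is at most $d_k+2\eta$. Since $\ddot V\ge1$, it is at least $\ell_k^2/8$.

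Now $|\dot w|\le CR$, and $w$ must change by at least $s_0R/2$. For $m$ holds, the Cauchy–Schwarz inequality gives

$$c\le\sum_k\ell_k\le C\left(R\sqrt m+m\sqrt\eta\right).$$

This proves the lower bound.

For the upper bound, (9) gives $N_\eta\le C/R^2$. It suffices to show also that $N_\eta\le C/\sqrt\eta$ when $\eta>0$.

At any pose with $V=R^2$ and $|w|\le|w(q_0)|$, we have $\|z\|\ge c_2R$ for a fixed $c_2\in(0,1)$. Choose a unit input with $z^\top\bar u=-c_2\sqrt\eta/2$ and with $z\wedge\bar u$ opposite in sign to $w$. Hold it until $V$ returns to $R^2$ or $w$ vanishes.

By (16), $V$ stays in $[R^2-\eta,R^2]$, and a complete hold lowers $|w|$ by at least $cR\sqrt\eta$. Thus $w$ vanishes within $\mathcal O(\eta^{-1/2})$ holds. One monotone hold then reaches $q^*$. □

### H. Vehicles with Four or More States

In Appendix B, choose $l_1$ with $\beta_1=1$, and let $l_2,\dots,l_{n-2}$ annihilate $E$. Write $w=w_1$ and $\zeta=(w_2,\dots,w_{n-2})$.

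In Taylor expansions at $q^*$, give $z$ weight 1, and give $w$ and $\zeta$ weight 2. The operator

$$Y^0=\nabla_z+\tfrac12Jz\,\partial_w$$

lowers weight by one. By (13) and (14), $Y-Y^0$ does not lower weight.

**Lemma 2.** *For each component $\zeta_i$ and each $d\ge2$, there are polynomials $\Phi=\zeta_i+\mathcal O(\|\tilde q\|^2)$ and $\Lambda$ in $(z,w,\zeta)$ such that the Taylor series of $Y\Phi-\Lambda z$ has no terms of weight less than $d$.*

*Proof.* For $d=2$, take $\Phi=\zeta_i$ and $\Lambda=0$. For the induction step, let $P$ be the part of $Y\Phi-\Lambda z$ of weight $d$. We seek a polynomial $\phi$ of weight $d+1$ with

$$z\wedge Y^0\phi=\left(\partial_\vartheta+\tfrac12\|z\|^2\partial_w\right)\phi=-z\wedge P, \tag{26}$$

where $\partial_\vartheta=z_1\partial_{z_2}-z_2\partial_{z_1}$.

Split the right-hand side into its average $f_0$ over rotations of $z$ and a remainder of zero average. The polynomial $f_0$ is rotation invariant and vanishes at $z=0$, so it is divisible by $\|z\|^2$. This part of (26) is solved by $\int_0^w2f_0\|z\|^{-2}dw$.

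On the finite-dimensional space of zero-average polynomials of weight $d+1$, the operator $\partial_\vartheta$ is invertible. It commutes with the nilpotent operator $\frac12\|z\|^2\partial_w$. Their sum is therefore invertible, which solves the other part.

By (26), $z\wedge(Y^0\phi+P)=0$. Hence $Y^0\phi+P=\Lambda_1z$ for a polynomial $\Lambda_1$. Replacing $(\Phi,\Lambda)$ by $(\Phi+\phi,\Lambda+\Lambda_1)$ removes the terms of weight $d$ and adds none of lower weight. Finally, $\phi$ has weight at least 3, so it is $\mathcal O(\|\tilde q\|^2)$. □

Take $d=2p+4$, so that $Y\Phi=\Lambda z+\mathcal O(\|\tilde q\|^{p+2})$. A trajectory with $Q$ nondecreasing stays in $\{V\le R^2\}$. Along it,

$$\dot\Phi=\tfrac12\Lambda\dot V+\mathcal O(R^{p+2})\|u\|.$$

Since $\operatorname{dist}(\tilde q_0,E)\ge\alpha R$, some component $\zeta_i$ gives $|\Phi(q_0)|\ge cR$. Monotonicity gives $\int|\dot V|\,dt=R^2$. Integrating to the source, where $\Phi=0$, yields

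$$cR\le CR^2+CR^{p+2}\int\|u\|\,dt.$$

Thus $\int\|u\|\,dt\ge cR^{-p-1}\ge R^{-p}$ for small $R$.

Inequality (19) uses only (13), so it holds in every dimension. Each hold of a climb therefore contributes $\mathcal O(R)$ to this integral, and $N(q_0)\ge R^{-p}$ follows. □
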